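# A Short Proof of the Q-linear Convergence of Coordinate Gradient Descent for ℓ₁-regularized Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Yun and Toh states that the block coordinate gradient descent method with a Gauss-Southwell rule converges Q-linearly on ℓ₁-regularized convex problems, under two conditions on a scaled mean Hessian. We give a short, self-contained proof. We show that the gradients converge whether or not the iterates do, and that this already identifies the strictly inactive coordinates. One contraction inequality then gives both the convergence of the iterates and their rate. The proof uses no shrinkage operator, cluster point or error bound. It removes one of the two Hessian conditions and avoids an unjustified step in the original argument.

**Key words.** Coordinate gradient descent, Q-linear convergence, ℓ₁-regularization, Gauss-Southwell rule, finite identification

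## 1 Introduction

Sparse models in signal processing and classification are often computed by solving

$$\min_{x\in\Re^n}\; F_\rho(x)\stackrel{\rm def}{=} f(x)+\psi(x),\qquad \psi(x)\stackrel{\rm def}{=}\sum_{i=1}^n\rho_i|x_i|, \tag{1}$$

where $f:\Re^n\to\Re$ is convex and continuously differentiable and each $\rho_i\ge 0$. Regularized least squares and logistic regression are the standard examples. Since weights may vanish, the level sets of $F_\rho$ may be unbounded.

Hale, Yin and Zhang [2] analyzed a fixed-point method for (1). They showed that the coordinates with $|\nabla f(x^*)_i|<\rho_i$ at a solution $x^*$ become zero after finitely many iterations, and they derived a Q-linear rate on the remaining coordinates. Tseng and Yun [10] introduced the coordinate gradient descent (CGD) method, which updates a block of coordinates in a metric that may change at every iteration. Yun and Toh [12, Theorem 3.1] extended the Q-linear rate to this method, and their theorem is our subject.

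Their proof, the only one known to us, imports four results from [10] and a lemma on the shrinkage operator from [2]. It then identifies the zero coordinates by a contradiction argument near the limit of the iterates. In the version we cite, the existence of that limit is inferred from the fact that the steps tend to zero [12, (22)], which is not sufficient.

Later identification proofs for related methods also start from convergence of the iterates. Nutini, Schmidt and Hare [9] gave a particularly simple one for the proximal gradient method with strongly convex $f$, and Nutini, Laradji and Schmidt [8] treated block coordinate descent similarly. Liang, Fadili and Peyré [6] and Klopfenstein et al. [4] used partial smoothness, assuming convergence to a nondegenerate solution. Bello-Cruz, Li and Nghia [1] obtained Q-linear rates without nondegeneracy by variational analysis. They considered full steps with scalar stepsizes, for which the distance to each solution is nonincreasing. This monotonicity is unavailable for block updates in a varying metric. For variable metric methods, Lee [5] proved convergence of the iterates separately, under a sharpness condition.

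Our simplification is to do without a separate convergence proof. Square summability of the residuals gives convergence of the objective values. This gives convergence of the gradients, which identifies the zero coordinates. The iterates are shown to converge only at the end, by the inequality that also gives their rate. As a by-product, the nonexpansiveness hypothesis [12, (18)] turns out to be unnecessary.

The individual ingredients are not new. The descent estimate is from [10], the final contraction is from [2, 12], and the subgradient test for a zero coordinate is the one used in [8, 9]. We also recall three precedents, cited from memory and for credit only. Luo and Tseng [7] established convergence of the gradients before that of the iterates, for costs that compose an affine map with a strictly convex function. Wei, Qi and Jiang [11] proved convergence of objective values for smooth descent methods without assuming bounded iterates. Jones [3] used square summability in much the same way in his analysis of projection pursuit. Our contribution is to assemble these ideas into a short and complete proof.

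Section 2 describes the method. Section 3 contains the proof, which consists of Lemmas 3.1 and 3.2 and Theorem 3.1. Section 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $B$ is the closed unit ball, and $\mathcal N=\{1,\dots,n\}$. For $\mathcal J\subseteq\mathcal N$, we write $x_{\mathcal J}$ and $Q_{\mathcal J\mathcal J}$ for the corresponding subvector and principal submatrix, with norm zero if $\mathcal J$ is empty. The set of minimizers of $F_\rho$ is $X^*$. By convexity it is also the set of stationary points.

## 2 The Block Coordinate Gradient Descent Method

We state the method in the setting of [12, Theorem 3.1]. There the scaling matrices are diagonal, the same matrices are used to select the blocks, and the line search starts from 1.

For a diagonal $H\succ0$ and a nonempty $\mathcal J\subseteq\mathcal N$, let $d^H(x;\mathcal J)$ and $q^H(x;\mathcal J)$ be the solution and the optimal value of

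$$\min_{d\in\Re^n}\Big\{\nabla f(x)^Td+\tfrac12d^THd+\psi(x+d)-\psi(x)\ \Big|\ d_j=0\ \ \forall j\notin\mathcal J\Big\}. \tag{2}$$

**CGD method:** Given $x^k$, select a diagonal $H^k\succ0$ and a nonempty block $\mathcal J^k$. Put $d^k=d^{H^k}(x^k;\mathcal J^k)$ and $x^{k+1}=x^k+\alpha^kd^k$.

**Armijo rule:** Fix $\beta,\sigma\in(0,1)$ and $\gamma\in[0,1)$. The stepsize $\alpha^k$ is the first $\alpha$ among $1,\beta,\beta^2,\dots$ for which

$$F_\rho(x^k+\alpha d^k)\le F_\rho(x^k)+\alpha\sigma\Delta^k, \tag{3}$$

where $\Delta^k=\nabla f(x^k)^Td^k+\gamma(d^k)^TH^kd^k+\psi(x^k+d^k)-\psi(x^k)$.

For a fixed $\upsilon\in(0,1]$, the *Gauss-Southwell-r* and *Gauss-Southwell-q* rules require, respectively,

$$\|d^{H^k}(x^k;\mathcal J^k)\|_\infty\ge\upsilon\,\|d^{H^k}(x^k;\mathcal N)\|_\infty, \tag{4}$$

$$q^{H^k}(x^k;\mathcal J^k)\le\upsilon\,q^{H^k}(x^k;\mathcal N). \tag{5}$$

## 3 Convergence Analysis

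Define the convex sets $X^0=\{x\mid F_\rho(x)\le F_\rho(x^0)\}$ and $X^0_\epsilon=X^0+\epsilon B$.

**Assumption 1** *$X^*\ne\emptyset$. For some $\epsilon>0$, $f$ is twice continuously differentiable on $X^0_\epsilon$, and $\nabla f$ is Lipschitz continuous there with constant $L_0$.*

**Assumption 2** *The diagonal matrices $H^k$ satisfy $\underline\zeta I\preceq H^k\preceq\bar\zeta I$ with $\underline\zeta>0$. Each $\mathcal J^k$ satisfies (4) or (5), and $\alpha^k$ is given by the Armijo rule with*

$$\sigma\le1-L_0/(2\underline\zeta). \tag{6}$$

The hypotheses $\underline\zeta\ge L_0$ and $\sigma\le1/2$ of [12, Theorem 3.1] imply (6), which also covers the variant in [12, Remark 3]. Integrating the Lipschitz condition along a segment gives the usual bound

$$f(z)\le f(x)+\nabla f(x)^T(z-x)+\tfrac{L_0}{2}\|z-x\|^2\qquad\forall x,z\in X^0_\epsilon. \tag{7}$$

Fix any $x^*\in X^*$ and write

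$$g^*=\nabla f(x^*),\quad g^k=\nabla f(x^k),\quad r^k=d^{H^k}(x^k;\mathcal N),\quad y^k=x^k+r^k,\quad u^k=-g^k-H^kr^k.$$

Problem (2) is separable, so $d^{H^k}(x^k;\mathcal J)$ agrees with the residual $r^k$ on $\mathcal J$ and vanishes elsewhere. The optimality conditions for (2) and (1) are

$$u^k\in\partial\psi(y^k),\qquad -g^*\in\partial\psi(x^*), \tag{8}$$

where

$$u\in\partial\psi(y)\iff |u_i|\le\rho_i\ \text{ and }\ u_iy_i=\rho_i|y_i|\quad\forall i\in\mathcal N. \tag{9}$$

In particular, $|u_i|<\rho_i$ forces $y_i=0$. Thus the sets

$$P^*=\{i: |g^*_i|<\rho_i\},\qquad \bar P^*=\{i: |g_i^*|=\rho_i\}$$

partition $\mathcal N$, and $x^*$ vanishes on $P^*$.

### 3.1 A Known Descent Estimate

The first lemma is the standard descent property of the method [10]. We include its proof so that the argument is self-contained.

**Lemma 3.1** *Under Assumptions 1 and 2, $\{F_\rho(x^k)\}$ is nonincreasing, $\sum_k\|r^k\|^2<\infty$, and $\alpha^k=1$ for all $k$. Consequently,*

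$$x_i^{k+1}=y_i^k\ \ (i\in\mathcal J^k),\qquad x_i^{k+1}=x_i^k\ \ (i\notin\mathcal J^k). \tag{10}$$

**Proof.** Assume inductively that $x^k\in X^0$, and omit the index $k$ from $x,g,r,y,u,H$. For a block $\mathcal J$, let $d=d^H(x;\mathcal J)$ and $\ell=g^Td+\psi(x+d)-\psi(x)$. By (8) and (9), $\rho_i|y_i|-\rho_i|x_i|\le u_ir_i$. Hence

$$\ell\le\sum_{i\in\mathcal J}(g_i+u_i)r_i=-d^THd,\qquad q^H(x;\mathcal J)=\ell+\tfrac12d^THd\le-\tfrac12\underline\zeta\|d\|^2. \tag{11}$$

From now on $d$ and $\ell$ refer to the block $\mathcal J^k$. Apply (11) with $\mathcal J=\mathcal J^k$ if (4) holds, and with $\mathcal J=\mathcal N$ if (5) holds. In both cases,

$$\ell\le q^H(x;\mathcal J^k)\le-\tfrac12\underline\zeta\upsilon^2\|r\|_\infty^2. \tag{12}$$

Suppose $t\in[0,1]$ and $x+td\in X^0_\epsilon$. By (7), the convexity of $\psi$, the bound $\|d\|^2\le-\ell/\underline\zeta$ from (11), and (6),

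$$F_\rho(x+td)-F_\rho(x)\le t\ell+\tfrac{L_0}2t^2\|d\|^2\le t\Big(1-\frac{L_0}{2\underline\zeta}\Big)\ell\le t\sigma\ell\le0. \tag{13}$$

So every point of the segment $[x,x+d]$ that lies in $X^0_\epsilon$ in fact lies in $X^0$. Advancing from $x$ along the segment in steps of length at most $\epsilon$, we find that $x+d\in X^0$, and (13) holds with $t=1$. Since $\ell\le\Delta^k$, the test (3) accepts $\alpha^k=1$. Now (12) and (13) give

$$\tfrac12\sigma\underline\zeta\upsilon^2\|r^k\|_\infty^2\le F_\rho(x^k)-F_\rho(x^{k+1}).$$

Summing over $k$ completes the proof, because $F_\rho$ is bounded below. ∎

### 3.2 Identification and Q-linear Convergence

The next lemma replaces [12, Lemma 3.4]. It does not require $\{x^k\}$ to converge, or even to be bounded.

**Lemma 3.2** *Under Assumptions 1 and 2, the following hold.*

**(a)** *$F_\rho(x^k)\to F_\rho(x^*)$.*

**(b)** *$g^k\to g^*$.*

**(c)** *For all sufficiently large $k$, $x_i^k=0$ for every $i\in P^*$.*

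**Proof.** (a) Let $\delta_k=F_\rho(x^k)-F_\rho(x^*)$. By (8) and (9), the function $z\mapsto\psi(z)-(u^k)^Tz$ is nonnegative, vanishes at $y^k$, and has Lipschitz constant $2\|\rho\|$. Together with the convexity of $f$, this gives

$$\begin{aligned}
\delta_k&\le (g^k)^T(x^k-x^*)+\psi(x^k)-(u^k)^Tx^*\\
&=-(H^kr^k)^T(x^k-x^*)+\psi(x^k)-(u^k)^Tx^k\\
&\le\big(\bar\zeta\|x^k-x^*\|+2\|\rho\|\big)\,\|r^k\|.
\end{aligned}$$

By Lemma 3.1 and the Cauchy-Schwarz inequality, $\|x^k-x^0\|\le\sum_{j<k}\|r^j\|=O(\sqrt k)$. Hence $\delta_k=O(\sqrt k\,\|r^k\|)$, and so $\sum_{k\ge1}\delta_k^2/k<\infty$. Since $\{\delta_k\}$ is nonnegative and nonincreasing, its limit is zero.

(b) For a unit vector $v$ and $0<t\le\epsilon$, convexity and (7) give

$$f(x^*)+(g^*)^T(x^k-tv-x^*)\le f(x^k-tv)\le f(x^k)-t(g^k)^Tv+\tfrac{L_0}2t^2.$$

Add the inequality $\psi(x^*)-(g^*)^T(x^k-x^*)\le\psi(x^k)$, which holds by (8), and maximize over $v$. The result is

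$$\|g^k-g^*\|\le\delta_k/t+L_0t/2.$$

Let $k\to\infty$ and then $t\to0$.

(c) Let $i\in P^*$. By (b) and $H^kr^k\to0$, we have $u^k\to-g^*$. So for all large $k$, $|u_i^k|<\rho_i$ and therefore $y_i^k=0$. For these $k$, (10) gives $x_i^{k+1}\in\{x_i^k,0\}$, so $\{x_i^k\}$ is eventually constant. The constant is zero because $x_i^k=-r_i^k\to0$. ∎

To state the theorem, define the mean Hessian $\Psi^k$ and the matrix $Q^k$ by

$$\Psi^k=\int_0^1\nabla^2f\big(x^*+t(x^k-x^*)\big)\,dt,\qquad Q^k=I-(H^k)^{-1}\Psi^k.$$

The segment of integration lies in $X^0$, and $g^k-g^*=\Psi^k(x^k-x^*)$.

**Theorem 3.1** *Suppose that Assumptions 1 and 2 hold, that $x^*\in X^*$, and that $\bar P^*\subseteq\mathcal J^k$ for all sufficiently large $k$. Then, for all sufficiently large $k$,*

$$\|x^{k+1}-x^*\|\le\|Q^k_{\bar P^*\bar P^*}\|\,\|x^k-x^*\|. \tag{14}$$

*In particular, if*

$$\limsup_{k\to\infty}\|Q^k_{\bar P^*\bar P^*}\|<1, \tag{15}$$

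*then $\{x^k\}$ converges to $x^*$ at least Q-linearly.*

**Proof.** By the definitions of $y^k$ and $u^k$,

$$(y^k-x^*)+(H^k)^{-1}(u^k+g^*)=x^k-x^*-(H^k)^{-1}(g^k-g^*)=Q^k(x^k-x^*).$$

In no coordinate do the two terms on the left have opposite signs, since $H^k\succ0$ is diagonal and, by (8) and (9),

$$(y_i^k-x_i^*)(u_i^k+g_i^*)=\big(\rho_i|y_i^k|+g_i^*y_i^k\big)+\big(\rho_i|x_i^*|-u_i^kx_i^*\big)\ge0.$$

Hence $|y_i^k-x_i^*|\le|(Q^k(x^k-x^*))_i|$ for every $i$.

For large $k$, both $x^k-x^*$ and $x^{k+1}-x^*$ vanish on $P^*$ by Lemma 3.2(c), and $x^{k+1}$ agrees with $y^k$ on $\bar P^*$ by (10). Therefore

$$\|x^{k+1}-x^*\|=\|(y^k-x^*)_{\bar P^*}\|\le\|Q^k_{\bar P^*\bar P^*}(x^k-x^*)_{\bar P^*}\|,$$

which gives (14). Under (15), the factor in (14) is eventually at most a constant $\theta<1$. This proves both convergence and the Q-linear rate. ∎

For scalar matrices $H^k$, condition (15) can be checked at $x^*$ alone. The next result contains [12, Corollary 3.3], under whose hypotheses one may take $L_0=\underline\zeta=\tau$.

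**Corollary 3.1** *In the setting of Theorem 3.1, suppose that $H^k=\tau I$ for all $k$, that $\nabla^2f\preceq\tau I$ on $X^0_\epsilon$, and that $(\nabla^2f(x^*))_{\bar P^*\bar P^*}$ has smallest eigenvalue $\lambda>0$. Then $\{x^k\}$ converges to $x^*$ at least Q-linearly, with asymptotic factor at most $1-\lambda/\tau$.*

**Proof.** Here $0\preceq Q^k\preceq I$, so $\{x^k\}$ is bounded by (14). By continuity of the Hessian, there is then a $t_0\in(0,1]$ such that

$$\big(\nabla^2f(x^*+t(x^k-x^*))\big)_{\bar P^*\bar P^*}\succeq\tfrac\lambda2I\qquad\forall t\in[0,t_0],\ \forall k.$$

The Hessian is positive semidefinite on the rest of the segment, so $\|Q^k_{\bar P^*\bar P^*}\|\le1-t_0\lambda/(2\tau)$. Theorem 3.1 gives $x^k\to x^*$. It follows that $\Psi^k\to\nabla^2f(x^*)$, and the factor in (14) tends to $1-\lambda/\tau$. ∎

**Remark 1** Theorem 3.1 contains [12, Theorem 3.1] in full, with (15) being condition (28) there. In [12], the point $x^*$ in the hypotheses is the limit of the iterates. Here it may be any minimizer, and it is proved to be the limit. Lemma 3.4 of [12] also asserts that $\{x^k\}$ converges without (15). We neither prove nor use that assertion.

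**Remark 2** Yun and Toh assume in addition that $\|Q^k\|\le1$ for all $k$ [12, (18)]. This does not follow from their other hypotheses. Take

$$f(x)=\tfrac12(x_1+x_2-2)^2,\quad \rho=(1,2)^T,\quad H^k=\mathrm{diag}(2,4),\quad \mathcal J^k=\mathcal N,\quad \sigma=\tfrac12.$$

Then $L_0=\underline\zeta=2$, $x^*=(1,0)^T$, $\bar P^*=\{1\}$, and

$$Q^k=\begin{pmatrix}1/2&-1/2\\-1/4&3/4\end{pmatrix}.$$

The transpose of $Q^k$ maps $(1,-1)^T$ to the longer vector $(3/4,-5/4)^T$, so $\|Q^k\|>1$. Theorem 3.1 nevertheless applies and gives the factor $1/2$.

## 4 Conclusions and Extensions

We have derived the Q-linear convergence theorem of Yun and Toh from the optimality conditions (8), the bound (7) and convexity. Identifying the zero coordinates through the gradients removes the need to find a limit of the iterates first, and it makes the bound on the full matrix $Q^k$ unnecessary.

Lemma 3.2 uses neither second derivatives nor the inclusion $\bar P^*\subseteq\mathcal J^k$. Finite identification of $P^*$ therefore also holds for greedy single-coordinate updates, and for problems whose solution set is degenerate or unbounded. Our argument leaves open whether the iterates themselves converge in that generality.
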